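# Local Mixup for Margin Halfspaces with Client-Specific Label Noise: A Sharp Inverse-Square Law and an Impossibility Theorem in the Statistical Query Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning differ both in their features and in how their labels are corrupted, and each may hold too little data to learn alone. Wu et al. (2022) proposed to meet both difficulties by combining local mixup with distributionally robust client weights. We determine how far local processing can go for binary linear classifiers with a margin, when every client supplies $m$ examples and $m$ does not grow with the dimension.

Suppose each client flips the two classes at its own unknown rates, bounded by known $\eta_+,\eta_-$ with $\eta_++\eta_-<1$. A variant of local mixup with Chebyshev client weights attains clean error
$$(0.4392\ldots+o(1))\,\frac{\max(\eta_+,\eta_-)}{(1-\eta_+-\eta_-)\,m^2},$$
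in polynomial time for each fixed $m$. No efficient statistical query (SQ) algorithm improves the leading constant. Suppose instead that each client's flip rate is an unknown non-increasing Lipschitz function of the distance to the boundary, bounded by $\eta<1/2$. Then, for every fixed $m$, the best error of efficient SQ algorithms is exactly $\min\{\eta/(1-\eta),1/2\}$, the same as with one example per client. Both lower bounds allow mixup across any fixed number of clients.

## 1 Introduction

Federated learning (FL) trains one model on data held by many clients. Distributionally robust optimization (DRO) protects poorly served clients by giving more weight to those with large loss (Mohri et al., 2019; Deng et al., 2020). Wu et al. (2022) observed that a large loss may merely indicate noisy labels, so that DRO is drawn toward the least reliable clients. Their method, DRFLM, adds mixup (Zhang et al., 2018) inside each client.

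Their case for noise tolerance rests on experiments and two examples. In one example a whole class is flipped at some rate. In the other, labels are flipped in a strip next to the decision boundary. This leaves the basic question open: **how much client-specific noise can be removed because a few examples are known to come from the same client?**

For linear classifiers with a margin, the difficulty is computational. In both noise models below, pooled data determine the true classifier. However, when features and noise both vary across clients, the pooled flip rate is an unknown function of the features. Known polynomial-time algorithms then stop at an error comparable to the largest flip rate (Diakonikolas et al., 2019), and SQ algorithms cannot do better (Nasser and Tiegel, 2022). One can denoise each client separately (Garg et al., 2021), but every client then needs enough data to learn alone.

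We answer the question for two models suggested by the two examples. Our analysis has three parts.

1. **Mixup cancels class-conditional noise.** A suitable mixup of two local examples has, in expectation, the same direction as its noise-free version. This holds even when one flip rate exceeds $1/2$ (Lemma 1).
2. **Mixup with client weights is asymptotically optimal for such noise.** The clean error is of order $1/m^2$, independently of the dimension and the margin. An SQ lower bound matches the leading constant. When only one class is noisy, the bounds coincide exactly for all but the smallest $m$ (Theorems 1 and 2).
3. **No fixed amount of local data helps against boundary noise.** This model is a generalized linear model with a client-specific monotone link. It is easy if the clients share either the link or the feature distribution. When both vary, efficient SQ algorithms gain nothing from any fixed $m$ (Theorem 3).

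Our mixup acts on signed examples and takes its mixing weight from the current model, so Theorem 1 does not analyze the Beta mixup of DRFLM. The $1/m^2$ rate costs time exponential in $m$. We also give a version with error $O(1/m)$ that is polynomial in all parameters. The lower bounds apply to SQ algorithms, not to all polynomial-time algorithms.

## 2 Framework

### 2.1 Notation

Features lie in the unit ball of $\mathbb R^d$. Write $h_w(x)=\operatorname{sign}(w\cdot x)$, with $\operatorname{sign}(0)=+1$. The target is $f=h_{w^*}$, where $\|w^*\|=1$.

A client $c$ has an arbitrary feature distribution $P_c$ supported on $\{x:|w^*\cdot x|\ge\rho\}$. It supplies $m$ independent examples $(x_j,y_j)$, where $y_j$ is $f(x_j)$, possibly flipped. We consider two models.

* **Class-conditional noise.** Class $s\in\{+,-\}$ is flipped with probability $\theta_c^s\in[0,\eta_s]$. We assume $\beta:=1-\eta_+-\eta_->0$.
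* **Boundary noise.** The label of $x$ is flipped with probability $\theta_c(|w^*\cdot x|)$. The function $\theta_c$ is non-increasing and $1/\rho$-Lipschitz, with values in $[0,\eta]$, where $0<\eta<1/2$.

The learner knows $\rho$ and the noise bounds. It does not know $P_c$ or $\theta_c$.

### 2.2 Optimization Objective

A population $\Pi$ is a distribution over clients. The clean errors of a classifier $h$ are
$$\operatorname{err}_c(h)=P_c(h\ne f),\qquad \operatorname{err}_\Pi(h)=\mathbb E_{c\sim\Pi}\operatorname{err}_c(h).$$
Given populations $\Pi_1,\dots,\Pi_N$ with a common target, we seek a single classifier with small worst-case error $\max_i\operatorname{err}_{\Pi_i}(h)$. The server may draw fresh clients from each population. Our lower bounds already hold for $N=1$.

To model a server that sees averages, we use statistical queries (Kearns, 1998). A query is any $[-1,1]$-valued function of the datasets of $k$ independent clients, where $k$ is fixed. It is answered by its expectation, up to an additive tolerance. With $k=1$ this allows arbitrary local computation, including mixup, filtering and local training. Larger $k$ allows cross-client mixup.

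An SQ algorithm is *efficient* if its number of queries and its inverse tolerance are at most $(d/\rho)^{O(1)}$. The exponent may depend on $m$, the noise bounds and the desired error.

Let $\mathcal E_m$ be the infimum of the errors that efficient SQ algorithms can guarantee, with probability $2/3$, on every population. Randomized classifiers are allowed, so $\mathcal E_m\le1/2$.

Without the SQ restriction, arbitrarily small error is possible with $m=1$ and polynomially many clients. For class-conditional noise, $f(x)\,\mathbb E[y-\eta_-+\eta_+\mid x]\ge\beta$. It therefore suffices to maximize the empirical mean of $(y-\eta_-+\eta_+)h_w(x)$. For boundary noise, minimizing the empirical classification error suffices.

### 2.3 Optimization Procedure

Fix the current model $w$. Each client computes two kinds of statistic.

**Local mixup.** From its first two examples $(x,y)$ and $(x',y')$, the client forms
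$$M=\mathbf 1[h_w(x)=h_w(x'),\ y\neq y']\,\big(\gamma\,yx+(1-\gamma)\,y'x'\big),\qquad \gamma=\frac{|w\cdot x'|}{|w\cdot x|+|w\cdot x'|}.$$
We take $\gamma=1/2$ if the denominator vanishes. This choice of $\gamma$ puts the mixed point on the current decision boundary:
$$w\cdot M=0,\qquad \|M\|\le1. \tag{1}$$

**Client weights.** For each side $s\in\{+,-\}$ of the boundary, fix a threshold $\bar\eta_s\in[\eta_s,1-\eta_{-s}]$ and put
$$\zeta_j=\mathbf 1[h_w(x_j)=s]\big(\mathbf 1[y_j\ne s]-\bar\eta_s\big),\qquad z_{c,s}=\mathbb E[\zeta_j\mid c].$$
Thus $z_{c,s}$ is the client's loss on that side in excess of the threshold.

Let $W_s$ be a function of examples $2,\dots,m$ with $|W_s|\le B$, where $B\geq 1$, and with mean $r_{c,s}=\mathbb E[W_s\mid c]\ge0$. This mean acts as the DRO weight of the client. The client reports
$$D_s=\zeta_1W_s,\qquad G_s=-D_s\,\frac{s\,x_1}{|w\cdot x_1|+\rho}.$$
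The denominator is taken from the Perspectron of Chandrasekaran et al. (2024).

To specify $W_s$, let $T_m$ be the Chebyshev polynomial of the first kind. For $\eta_s>0$ define
$$q_{s,m}(z)=T_m\big(\sqrt{1+z/\eta_s}\big)^2=1+\sum_{l=1}^m q_lz^l,\qquad \lambda_s(m)=\max_{0\le p\le1}\frac{p}{q_{s,m}(\beta p)}. \tag{2}$$
We use three rules.

* **Rule A.** Take $\bar\eta_s=\eta_s$ and $W_s=\sum_{l=1}^m q_l\prod_{j=2}^l\zeta_j$.
* **Rule B.** Take Rule A with $m-1$ in place of $m$, and multiply $W_s$ by $\mathbf 1[h_w(x_m)\ne s]+1/m$.
* **Rule C.** Take $\bar\eta_s=\eta_s+\beta/2$ and $W_s=\mathbf 1[\zeta_2+\dots+\zeta_m\ge0]$.

If $\eta_s=0$, Rules A and B use $W_s=1$, and we set $\lambda_s(m)=0$.

**Algorithm 1.** Given $\varepsilon\in(0,1)$, set
$$A=4m/\beta,\qquad \kappa=\varepsilon/(5A),\qquad \sigma=\rho\beta\kappa^2/2,\qquad \tau=\rho\sigma/4.$$
Start from $w=0$ and repeat:

1. **Averaging.** Using fresh clients, estimate the means of $M$, $D_\pm$ and $G_\pm$ in every population, each to Euclidean accuracy $\tau$.
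2. **Mixup step.** If some population has $\|\hat M\|>\sigma$, add $(\rho/2)\hat M/\|\hat M\|$ to $w$.
3. **Reweighted step.** Otherwise, if some population and side have $\hat D_s>\kappa$, add $\kappa\rho^2\hat G_s/(8B^2)$ to $w$.
4. **Stopping.** Otherwise, output $w$.

## 3 Theoretical Analysis

### 3.1 Theoretical Motivation

For two independent points from client $c$, let
$$V_c(w)=\Pr[h_w(x)=h_w(x'),\ f(x)\ne f(x')].$$

**Lemma 1 (Mixup cancels class-conditional noise).** Let $\beta_c=1-\theta_c^+-\theta_c^-$, and let $M^{\rm clean}$ be $M$ computed from the true labels. Then
$$\mathbb E[M\mid c,x,x']=\beta_cM^{\rm clean}.$$
Consequently, the mean $\bar M$ over any population satisfies
$$w^*\cdot\bar M\ \ge\ \rho\,\mathbb E[\beta_cV_c]\ \ge\ \rho\|\bar M\|. \tag{3}$$

*Proof.* Checking the four label pairs gives
$$M=\mathbf 1[h_w(x)=h_w(x')]\,\frac{y-y'}2\,\big(\gamma x-(1-\gamma)x'\big).$$
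We have $\mathbb E[y\mid c,x]=\theta_c^--\theta_c^++\beta_cf(x)$, and the constant cancels in $y-y'$. This proves the identity.

The vector $M^{\rm clean}$ vanishes off the event defining $V_c$. On that event it is a convex combination of $f(x)x$ and $f(x')x'$. It then has norm at most $1$ and inner product at least $\rho$ with $w^*$, which gives (3). ∎

The cancellation uses the fact that both examples come from the same client.

Small $V_c$ means that the true label is nearly constant on each side of the boundary, for that client. Precisely, write
$$e_s=P_c(h_w=s,\,f\ne s),\qquad o_s=P_c(h_w=s,\,f=s),\qquad \iota_s=\min(e_s,o_s).$$
Since $V_c=2\sum_se_so_s$, the Cauchy–Schwarz inequality gives
$$\iota_c:=\iota_++\iota_-\le\sum_s\sqrt{e_so_s}\le\sqrt{V_c}. \tag{4}$$
The constant label may still be the wrong one. The client weights address this remaining error.

### 3.2 Generalization and Convergence Guarantee

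**Theorem 1.** Assume class-conditional noise and $m\ge2$. With probability at least $1-\delta$, Algorithm 1 stops after at most $16B^2/(\kappa\rho)^2$ updates, and its output satisfies
$$\max_i\operatorname{err}_{\Pi_i}(h_w)\le\Lambda+\varepsilon,$$
where

| Rule | $\Lambda$ | $B$ |
|---|---|---|
| A | $\lambda_+(m)+\lambda_-(m)$ | $e^{O(m)}$ |
| B, for $m\ge m_0(\eta_+,\eta_-)$ | $(1+2/m)\max_s\lambda_s(m-1)$ | $e^{O(m)}$ |
| C | $20/(\beta^2(m-1))$ | $1$ |

The constants in $O(m)$ depend only on $\eta_\pm$. The running time and number of clients are polynomial in $N,d,m,B,1/\rho,1/\beta,1/\varepsilon$ and $\log(1/\delta)$. The algorithm can be implemented with statistical queries.

The proof is in Appendix A. There we also show that
$$0.41\,\frac{\eta_s}{\beta m^2}\le\lambda_s(m)\le\frac{\eta_s}{\beta m^2}\quad\text{if }m^2\ge\frac{\eta_s}{\beta},\qquad\text{and}\qquad m^2\lambda_s(m)\to\ell^2\,\frac{\eta_s}{\beta}. \tag{5}$$
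Here $\ell=\max_{x>0}x/\cosh x=0.6627\ldots$ is the Laplace limit constant.

### 3.3 Optimality

**Theorem 2.** Assume class-conditional noise, $m\ge2$ and $m^2\ge\max_s\eta_s/\beta$. Then
$$\max_s\lambda_s(m)\le\mathcal E_m\le\lambda_+(m)+\lambda_-(m).$$
In particular, $\mathcal E_m=\lambda_+(m)$ when $\eta_-=0$. For all fixed $\eta_+,\eta_-$,
$$\lim_{m\to\infty}m^2\,\mathcal E_m=\ell^2\,\frac{\max(\eta_+,\eta_-)}{1-\eta_+-\eta_-}.$$

Thus, for fixed noise bounds that are not both zero, efficient SQ learning to error $\varepsilon$ requires $\Theta(\varepsilon^{-1/2})$ examples per client.

### 3.4 Impossibility under Boundary Noise

Under boundary noise, $\mathbb E[y\mid c,x]=u_c(w^*\cdot x)$ for a non-decreasing, $2/\rho$-Lipschitz link $u_c$. If the clients share $u_c$, or share $P_c$, the pooled data again follow a model with a monotone Lipschitz link. Isotron (Kalai and Sastry, 2009) then learns the regression function in polynomial time, and its sign has arbitrarily small clean error.

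When both vary, local data give no advantage over pooled data.

**Theorem 3.** Assume boundary noise with bound $\eta\in(0,1/2)$. For every fixed $m\ge1$,
$$\mathcal E_m=\min\Big\{\frac{\eta}{1-\eta},\ \frac12\Big\}.$$

For $\eta\ge1/3$, no efficient SQ algorithm beats a coin flip by a constant. This holds however large the fixed local sample is, and whatever mixup, filtering or reweighting is applied to it.

Both lower bounds follow from one principle, proved in Appendix B. Suppose the datasets of a population can be imitated exactly by legitimate clients whose true labels follow a fixed default rule. Then the population's true labels can be hidden from statistical queries. Appendix C constructs the two imitations.

## 4 Related Works

### 4.1 Learning Halfspaces with Label Noise

Halfspaces are efficiently learnable under a single flip rate (Bylander, 1994; Cohen, 1997; Blum et al., 1998). Ralaivola et al. (2006) allow a fixed number of unknown rates, and Natarajan et al. (2013) correct the loss for known class-conditional rates.

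For a feature-dependent rate bounded by $\eta<1/2$, Diakonikolas et al. (2019) and Chen et al. (2020) attain noisy-label error $\eta+\varepsilon$. Our reweighted step is the update of Chandrasekaran et al. (2024), restricted to one side and multiplied by a client weight. Cancelling nuisance parameters with pairs of observations appears in panel data analysis (Manski, 1987) and in peer losses (Liu and Guo, 2020).

Our lower bounds use the hidden-direction method of Diakonikolas et al. (2017). The device of slightly shifted bands, decoded by a polynomial threshold function, is due to Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). Their bounds concern single examples. The duality between Chebyshev polynomials and moment matching is familiar from functional estimation (Wu and Yang, 2019).

### 4.2 Federated Learning with Noisy Clients

The closest model is that of Garg et al. (2021). There each domain has its own symmetric flip rate and enough data to be denoised alone. Blum et al. (2021) and Hanashiro et al. (2026) study the sample or communication cost of learning from a fixed set of noisy sources, using empirical risk minimization as a subroutine. Our question is what can be computed when the data of each source stay bounded as the dimension grows.

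## 5 Conclusion

For margin halfspaces with class-conditional noise, local mixup and robust client weights do complementary work. Mixup makes the true label nearly constant on each side of the boundary for a typical client, and the weights correct the sides that are wrong. Together they reach the optimal SQ error up to a factor $1+o(1)$. When the noise varies with the distance to the boundary, no fixed local sample size helps an efficient SQ algorithm. Multiclass confusion matrices, and lower bounds for all polynomial-time algorithms, are not treated here.

# Appendix

Section A proves Theorem 1 and the estimates (5). Section B proves the general SQ lower bound. Section C deduces Theorems 2 and 3.

## A Proofs for the Generalization and Convergence Guarantee

### A.1 The Weight Polynomial

Fix $s$ with $\eta_s>0$ and write $q=q_{s,m}$. We have $q(z)=\tfrac12\big(1+T_m(1+2z/\eta_s)\big)$.

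All derivatives of $T_m$ at $1$ are nonnegative, and $T_m'(1)=m^2$. Hence:

* $0\le q\le1$ on $[-\eta_s,0]$.
* On $[0,\infty)$, $q$ is increasing and $q(z)\ge1+m^2z/\eta_s$.
* $\sum_l|q_l|\le q(1)\le(8/\eta_s)^m$.

Under Rule A, independence gives $r_{c,s}=(q(z)-1)/z$ at $z=z_{c,s}\ge-\eta_s$. This is nonnegative, as required. Rule B multiplies the corresponding mean by a positive factor. Since $|\zeta_j|\le1$, the stated bounds on $B$ follow.

The upper bound in (5) follows from $q(z)\ge m^2z/\eta_s$. For the rest, substitute $\beta p/\eta_s=\sinh^2\phi$. Then $q(\beta p)=\cosh^2(m\phi)$ and
$$\frac p{q(\beta p)}=\frac{\eta_s}\beta\Big(\frac{\sinh\phi}{\cosh m\phi}\Big)^2. \tag{6}$$
Taking $\sinh\phi=1/m$ gives the lower bound, because $\cosh^{-2}(1)>0.41$. The limit follows because $m\sinh(x/m)/\cosh x\to x/\cosh x$ uniformly on $x\geq 0$.

We need one more fact:
$$\text{if } m^2\ge\eta_s/\beta,\text{ the maximizer }p\text{ in (2) satisfies }q(\beta p)\ge2. \tag{7}$$
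Indeed, $q(\beta)\ge2$. Wherever $\cosh^2(m\phi)\le2$ we have $m\phi<1$, so $\coth\phi>m>m\tanh m\phi$. Thus (6) is strictly increasing in that range.

### A.2 Bounding the Error by Observable Quantities

**Lemma 2.** For each rule in Theorem 1 there are constants $a_\pm\in[0,A]$ such that, for every client and every $w$,
$$\operatorname{err}_c(h_w)\le\Lambda+\sum_sa_s\,r_{c,s}z_{c,s}+A\,\iota_c .$$

*Proof.* The error is $e_++e_-$. We fix a side and drop the subscripts from $e,o,\iota,z,r,\lambda$. Let $t=e+o$ be the mass of that side.

*Rule A.* Here $z\ge\beta e-\eta_so$. If $\eta_s=0$, then $r=1$ and $e\le rz/\beta$. This also covers a noiseless side under Rule B.

Otherwise put $p=e-\iota/\beta$. If $p>0$, then $\iota=o$, so $z\ge\beta p$ and $p\le\lambda q(z)$. If $p\le0$, the last inequality holds because $q\ge0$. Therefore
$$e\le\lambda q(z)+\iota/\beta=\lambda+\lambda rz+\iota/\beta. \tag{8}$$
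Sum over the two sides.

*Rule B.* Now $q$ and $\lambda$ refer to degree $m-1$, and $rz=(1-t+1/m)(q(z)-1)$. We claim that
$$e\le\lambda\,(1-t+1/m)\,q(z)+4m\iota/\beta. \tag{9}$$
If $t\le1/m$, this follows from the inequality in (8). If $\iota\ge\beta/(4m)$ or $p\le0$, it is immediate.

In the remaining case,
$$1/m<t=p+\iota/\beta+\iota\le p+1/(2m),$$
so $z\ge\beta p\ge\beta/(2m)$. The first term on the right of (9) is then at least $\lambda\,q(\beta/(2m))/m$. This exceeds $1$ for $m\ge m_0$, since $\lambda=\Omega(m^{-2})$ and $q(\beta/(2m))=e^{\Omega(\sqrt m)}$. So (9) holds.

The right side of (9) equals $\lambda(1-t+1/m)+\lambda rz+A\iota$. The masses of the two sides sum to $1$, so the first terms sum to at most $(1+2/m)\max_s\lambda_s(m-1)$.

*Rule C.* On this side, $\mathbb E[\zeta\mid x]$ lies in $[\beta/2,1]$ at misclassified points and in $[-1,-\beta/2]$ at the others. With $z^+=\max(z,0)$, it follows that
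$$e\le\frac2\beta(z^++\iota),\qquad |z|\ge\frac\beta2\max(e,o)-\iota .$$
The quantity $z^+-rz$ equals $|z|$ times the probability that $W_s$ misjudges the sign of $z$. Since $\operatorname{Var}\zeta\le t$, Chebyshev's inequality gives
$$z^+-rz\le\min\Big\{|z|,\ \frac t{(m-1)|z|}\Big\}.$$
If $|z|>\iota$, then $t\le5|z|/\beta$. In all cases, therefore, $z^+-rz\le\iota+5/(\beta(m-1))$. Hence
$$e\le\frac{10}{\beta^2(m-1)}+\frac2\beta\,rz+\frac4\beta\,\iota .$$
Sum over the two sides. ∎

### A.3 Proof of Theorem 1

We first show that, in every population,
$$\mathbb E G_s\cdot(w^*-w)\ge\mathbb E D_s=\mathbb E[r_{c,s}z_{c,s}]. \tag{10}$$
When $h_w(x_1)=s$, we have $G_s\cdot(w^*-w)=\zeta_1W_sR$, where
$$R=\frac{|w\cdot x_1|-s\,w^*\cdot x_1}{|w\cdot x_1|+\rho}.$$
If $f(x_1)=s$, then $R\le1$ and $\mathbb E[\zeta_1\mid c,x_1]\le0$. If $f(x_1)\ne s$, then $R\ge1$ by the margin, and $\mathbb E[\zeta_1\mid c,x_1]\ge0$. Given $c$, the weight $W_s$ is independent of the first example and has nonnegative mean. This proves (10).

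Suppose that all estimates are $\tau$-accurate. We show that $\|w-w^*\|^2$, which starts at $1$, decreases at every update. In particular, $\|w-w^*\|\le1$ throughout.

At a mixup step, (1) and (3) give
$$\hat M\cdot(w^*-w)\ge\rho\|\hat M\|-2\tau\ge\rho\|\hat M\|/2.$$
The squared distance therefore falls by at least $\rho^2/4$.

At a reweighted step, (10) gives $\hat G_s\cdot(w^*-w)\ge\kappa-2\tau\ge\kappa/2$. Also $\|\hat G_s\|\le2B/\rho$. The squared distance falls by at least $\kappa^2\rho^2/(16B^2)$. This proves the bound on the number of updates.

At termination, every population has $\|\bar M\|\le2\sigma$ and $\mathbb ED_s\le2\kappa$. By (3), $\mathbb EV_c\le2\sigma/(\rho\beta)=\kappa^2$. By (4), $\mathbb E\iota_c\le\kappa$. Averaging Lemma 2 bounds the error by $\Lambda+4A\kappa+A\kappa=\Lambda+\varepsilon$.

Every reported statistic has norm at most $B/\rho$. It suffices to estimate each coordinate to accuracy $\tau/\sqrt d$, which takes one statistical query. Hoeffding's inequality and a union bound give the stated number of clients. ∎

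## B A General Statistical Query Lower Bound

Fix one of the two noise models, the integer $m$, and a finite set $\mathcal B$ of *positions*.

A *pattern* is a vector $g\in\mathbb Z^{\mathcal B}$ whose entries are nonzero and have distinct absolute values. It specifies the signs and the ordering of the scores $w^*\cdot x$. A distribution $\mu$ on $\mathcal B\times\{\pm1\}$ *fits* $g$ if its flip probabilities relative to $\operatorname{sign}g_b$ obey the model:

* For class-conditional noise, they depend only on $\operatorname{sign}g_b$ and respect the bounds $\eta_\pm$.
* For boundary noise, they lie in $[0,\eta]$ and are non-increasing in $|g_b|$.

**Lemma 3 (Imitation implies hardness).** Let $g^0$ be a pattern, and let $\mathcal C=\{\mu^{\otimes m}:\mu\text{ fits }g^0\}$. For $\xi=1,\dots,Q$, let $\mu_\xi$ fit a pattern $g^\xi$. Let $\pi$ be a probability vector such that

1. $\sum_\xi\pi_\xi\mu_\xi^{\otimes m}$ lies in the convex hull of $\mathcal C$;
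2. every $\mu_\xi^{\otimes m}$ lies in the linear span of $\mathcal C$.

Then
$$\mathcal E_m\ \ge\ \mathcal L:=\sum_{b\in\mathcal B}\ \min_{s=\pm}\ \sum_\xi\pi_\xi\,\mu_\xi(b)\,\mathbf 1[\operatorname{sign}g^\xi_b\ne s].$$

Here $\mu_\xi(b)$ is the mass of position $b$. The quantity $\mathcal L$ is the least error of a classifier that sees the position but not the type $\xi$.

*Proof.* Fix $\varepsilon\in(0,1/2)$, an exponent $c_0$, and the number $k$ of clients per query. We defeat every algorithm whose number of queries and inverse tolerance are at most $(d/\rho)^{c_0}$. Everything chosen before Step 4 is independent of the growing parameter $n$.

**Step 1: making the imitation stable.** Choose finitely many elements of $\mathcal C$ whose span contains every $\mu_\xi^{\otimes m}$. Add them as new types with pattern $g^0$ and equal probabilities of total $\varepsilon$. Scale the old probabilities by $1-\varepsilon$, and keep the names $Q$ and $\pi$. The value of $\mathcal L$ falls by at most $\varepsilon$.

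For every probability vector $\pi'$ close enough to $\pi$,
$$\sum_\xi\pi'_\xi\mu_\xi^{\otimes m}\in\operatorname{conv}\mathcal C. \tag{11}$$
Indeed, the change from $\pi$ to $\pi'$ is a small linear combination of the added elements, and their coefficients are positive.

**Step 2: decoding polynomials.** Let $L_b$ be the polynomial of degree less than $Q$ with $L_b(\xi)=g_b^\xi$ for all $\xi$. Put
$$H_b(t)=L_b(t)+g_b^0\prod_{\xi=1}^Q(t-\xi)^2.$$
There are $t_0\in(0,1)$ and $t_1>Q+1$ with the following properties.

* For $t\in[\xi,\xi+t_0]$, we have $|H_b(t)-g_b^\xi|\le1/4$.
* For $|t|\ge t_1$, the product is at least $1$, and $H_b(t)$ divided by the product is within $1/4$ of $g^0_b$.

On these sets, $(H_b(t))_b$ has the same signs and the same order of absolute values as $g^\xi$ and $g^0$, respectively. Its absolute values are at least $1/2$ and differ pairwise by at least $1/2$.

**Step 3: hiding the type from low moments.** Let $\varphi$ be the standard normal density. Take the $K$-point Gauss–Hermite rule, with nodes $\nu$ and positive weights $\omega_\nu$. It matches the moments of $\varphi$ through order $2K-1$.

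Call a node *inner* if $|\nu|\le R_0:=\varepsilon^{-1/2}$. By Markov's inequality, the inner nodes have total weight at least $1-\varepsilon$.

The nodes are the zeros of a solution of $y''+(K+\frac12-\frac{u^2}4)y=0$. By Sturm comparison, consecutive nodes are $\Omega(K^{-1/2})$ apart. The number $J$ of inner nodes is therefore $O(R_0\sqrt K)$. Put $r=2QJ$, and fix $K$ so large that
$$4c_0r\le K/5. \tag{12}$$

Let $F(u)=\prod_{\nu\text{ inner}}(u-\nu)$. For small $\delta>0$ define
$$t(u)=F(u)/\delta,\qquad U=\{u:|t(u)|\ge t_1\}.$$
As $\delta\to0$, the complement of $U$ shrinks to the inner nodes.

For an inner node $\nu$, let $I_{\nu,\xi}$ be the interval near $\nu$ on which $t(u)\in[\xi,\xi+t_0]$. It exists because $\nu$ is a simple zero of $F$. These inner intervals are pairwise disjoint and avoid $U$. For every other node, let $I_{\nu,\xi}=[\nu,\nu+\delta]$, which lies in $U$.

Consider the function
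$$(1-\varepsilon)\sum_\nu\omega_\nu\frac{\mathbf 1_{I_{\nu,\xi}}}{|I_{\nu,\xi}|}+\varepsilon\,\varphi\,\mathbf 1_U .$$
As $\delta\to0$, its moments of orders $0,\dots,2K-1$ converge to those of $\varphi$. Correct them exactly by adding a polynomial of degree less than $2K$, restricted to the fixed interval $[R_0+1,R_0+2]\subset U$. This correction tends uniformly to zero, while $\varepsilon\varphi$ is bounded below on that interval.

For small $\delta$ we thus obtain probability densities $A_\xi$ such that:

* $A_\xi$ matches the moments of $\varphi$ through order $2K-1$, and $A_\xi/\varphi$ is bounded.
* $A_\xi$ is supported on $U$ and its own inner intervals. Those intervals have mass at least $1-2\varepsilon$.
* On $U$, all ratios $A_\xi/A_{\xi'}$ tend uniformly to $1$ as $\delta\to0$.

Draw $\xi\sim\pi$ and then $u\sim A_\xi$. Fix $\delta$ so small that the posterior of $\xi$ satisfies (11) for every $u\in U$.

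**Step 4: a legitimate population.** For a unit vector $v\in\mathbb R^n$, draw $\xi$ and $u$ as above. Let $Z$ have component $u$ along $v$ and an independent standard normal component orthogonal to $v$. Condition on $\|Z\|\le n$, which removes probability $O(e^{-n})$. Then draw $(b_j,y_j)_{j\le m}\sim\mu_\xi^{\otimes m}$, and use the features
$$x(Z,b)=\mathbf e_b\otimes(1,Z)^{\otimes r}/(2n)^r,$$
where $\mathbf e_b$ is a standard basis vector of $\mathbb R^{\mathcal B}$. These features lie in the unit ball of dimension $d=|\mathcal B|(n+1)^r$.

Each $H_b(t(v\cdot Z))$ is a polynomial of degree $r$ in $v\cdot Z$, with coefficients independent of $n$. Hence there are a unit vector $w^*$ and a number $C=O(1)$ such that
$$w^*\cdot x(Z,b)=\frac{H_b(t(v\cdot Z))}{C\,(2n)^r}.$$
Set $\rho=n^{-2r}$. For large $n$, Step 2 shows that, for each possible $Z$, the absolute scores are at least $\rho$ and differ pairwise by at least $\rho$. Also $d\le n^{2r}$.

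We check that this law of datasets comes from a population of legitimate clients. Condition on $Z$.

* If $u$ lies in an inner interval of type $\xi$, the position–label pairs have law $\mu_\xi^{\otimes m}$, and the scores follow $g^\xi$.
* If $u\in U$, the scores follow $g^0$. By (11), the law of the pairs is a mixture of laws $\mu^{\otimes m}$ with $\mu$ fitting $g^0$. We draw the client from this mixture.

For boundary noise, linear interpolation extends the flip rates to a non-increasing function. It is $1/\rho$-Lipschitz because the absolute scores are $\rho$-separated. Call the resulting population $\Pi_v$.

**Step 5: queries do not reveal $v$.** Let the null experiment be the same, except that $Z\sim N(0,I)$ is independent of $\xi$. We ignore the conditioning on $\|Z\|\le n$, at a cost of $O(e^{-n})$ in every bounded expectation.

Given $\xi$, the likelihood ratio of $Z$ is $(A_\xi/\varphi)(v\cdot Z)$. The Hermite coefficients of $A_\xi/\varphi$ of orders $1,\dots,2K-1$ vanish. The normalized Hermite polynomials $\psi_j$ satisfy
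$$\mathbb E[\psi_j(v\cdot Z)\psi_l(v'\cdot Z)]=\mathbf 1[j=l]\,(v\cdot v')^j.$$
So the likelihood ratios for $v$ and $v'$ have Gaussian inner product $1+O(|v\cdot v'|^{2K})$. For $k$ independent clients of given types, the joint likelihood ratio $Y_v$ therefore satisfies
$$|\langle Y_v-1,Y_{v'}-1\rangle|=O(|v\cdot v'|^{2K}).$$

Let $\Phi$ be any function of the $k$ vectors $Z$ with $|\Phi|\le1$. Let $v,v'$ be independent and uniform on the sphere, and put $s_v=\operatorname{sign}\langle\Phi,Y_v-1\rangle$. Then
$$\mathbb E_v|\langle\Phi,Y_v-1\rangle|\le\big\|\mathbb E_v\,s_v(Y_v-1)\big\|_2=O\Big(\sqrt{\mathbb E|v\cdot v'|^{2K}}\Big)=O(n^{-K/2}). \tag{13}$$
Averaging over the types and the position–label pairs extends (13) to every query, even one that may depend on the types.

By (12), the algorithm makes at most $n^{K/5}$ queries, with tolerance at least $n^{-K/5}$. Answer each query by its null expectation. The queries and the output $h$ are then independent of $v$. By (13) and Markov's inequality, all answers are valid for $\Pi_v$, except with probability $O(n^{-K/10})$.

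Finally, apply (13) to the probability that $h(x(Z,b))\ne\operatorname{sign}g_b^\xi$. Under the null, $Z$ is independent of $(\xi,b)$, so this probability is at least $\mathcal L-\varepsilon$. Under $\Pi_v$, the true label equals $\operatorname{sign}g^\xi_b$ except with probability at most $2\varepsilon+o(1)$. Thus
$$\operatorname{err}_{\Pi_v}(h)\ge\mathcal L-3\varepsilon-o(1)$$
with probability $1-o(1)$ over $v$ and the algorithm's coins. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

By Theorem 1, the estimates (5) and symmetry, it suffices to prove $\mathcal E_m\ge\lambda_+(m)$ when $\eta_+>0$. Write $q=q_{+,m}$, and let $p$ be the maximizer in (2).

Take $\mathcal B=\{1,2\}$ and $g^0=(1,-2)$. Position 2 is always truly negative and is flipped with probability $\eta_-$. A distribution is then specified by the masses $(a,b)$ of the outcomes $(1,+)$ and $(1,-)$. It fits $g^0$ exactly when
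$$z:=b-\eta_+(a+b)\le0.$$

Consider the segment from $(a,b)=(1,0)$ to $(a,b)=(p\eta_-,\,p(1-\eta_-))$. Along it, $z$ increases affinely from $-\eta_+$ to $\beta p$. Write $\mu_z$ for the corresponding distribution. Position 1 has mass at least $p$ throughout.

For $z\le0$, the distribution $\mu_z$ fits $g^0$. The endpoint $\mu_{\beta p}$ fits the pattern $(-1,-2)$, in which position 1 is truly negative.

The tensor $\mu_z^{\otimes m}$ is a polynomial of degree at most $m$ in $z$. Interpolate it at the decreasing nodes
$$z_j=-\eta_+\sin^2\!\Big(\frac{j\pi}{2m}\Big),\qquad j=0,\dots,m.$$
This gives
$$\mu_{\beta p}^{\otimes m}=\sum_jc_j\,\mu_{z_j}^{\otimes m},\qquad\sum_jc_j=1,$$
where the Lagrange coefficient $c_j$ has sign $(-1)^j$.

We have $q(z_j)=1$ for even $j$ and $q(z_j)=0$ for odd $j$. Interpolating $q$ itself shows that $\sum_{j\text{ even}}c_j=q(\beta p)$. Therefore
$$\frac1{q(\beta p)}\Big(\mu_{\beta p}^{\otimes m}+\sum_{j\text{ odd}}|c_j|\,\mu_{z_j}^{\otimes m}\Big)=\frac1{q(\beta p)}\sum_{j\text{ even}}c_j\,\mu_{z_j}^{\otimes m},$$
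and both sides are probability mixtures.

Use the left side as the types and prior in Lemma 3. The last identity gives condition 1, and the interpolation formula gives condition 2.

At position 1, predicting $+$ costs $p/q(\beta p)$. Predicting $-$ costs at least $p\,(1-1/q(\beta p))$, which is no smaller by (7). Hence $\mathcal L=p/q(\beta p)=\lambda_+(m)$. ∎

### C.2 Proof of Theorem 3

**Upper bound.** Keep one example per client. The pooled flip probability is at most $\eta$ at every point. For such data with margin $\rho$, Chandrasekaran et al. (2024, Theorem 1) give an SQ algorithm that returns a halfspace with $\Pr[h(x)\ne y]\le\eta+\varepsilon$, in time polynomial in $d$, $1/\rho$ and $1/\varepsilon$. Since $\Pr[h(x)\ne y]\ge(1-\eta)\operatorname{err}_\Pi(h)$, we obtain $\mathcal E_m\le\eta/(1-\eta)$. A coin flip gives $\mathcal E_m\le 1/2$.

**Lower bound.** Take $\mathcal B=\{1,\dots,L\}$ and $g^0_b=b$. A distribution fits $g^0$ when its probability of the label $-$, given $b$, is at most $\eta$ and non-increasing in $b$. Let $\mathcal C$ be as in Lemma 3.

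*Claim.* There is a constant $C=C(m,\eta)$, independent of $L$, with the following property. Every permutation-invariant signed measure $\Delta$ on $(\mathcal B\times\{\pm1\})^m$ is a finite linear combination of elements of $\mathcal C$ whose coefficients have total absolute value at most $C\|\Delta\|_1$.

To prove the claim, it suffices to treat the uniform distribution on the permutations of one tuple. Such a tuple involves $j\le m$ positions.

Consider distributions that give positive mass to exactly these positions, with strictly decreasing flip rates in $(0,\eta)$. They fit $g^0$, and they form a nonempty open subset of the simplex on the corresponding $2j$ outcomes. Their $m$-th powers span all symmetric tensors on these outcomes. Otherwise, a nonzero homogeneous polynomial would vanish on an open cone.

So the required combination exists. Up to order-preserving relabeling of the positions, the number of tuples is bounded in terms of $m$ alone. This gives a uniform constant and proves the claim.

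Now let $p=\min\{\eta/(1-\eta),1/2\}$. Draw $\xi\in\{\pm1\}^L$ with independent coordinates, each negative with probability $p$. Define
$$g^\xi_b=\begin{cases}-b,&\xi_b=-1,\\ L+b,&\xi_b=+1.\end{cases}$$
Let $\mu_\xi$ choose a uniform position. It flips negative labels with probability $\eta$ and never flips positive labels. The negative positions have the smaller absolute scores, so $\mu_\xi$ fits $g^\xi$.

The average $\bar\mu=\mathbb E_\xi\mu_\xi$ gives the label $-$ with constant probability $p(1-\eta)\le\eta$. It therefore fits $g^0$.

The laws $\mathbb E_\xi\mu_\xi^{\otimes m}$ and $\bar\mu^{\otimes m}$ agree on all tuples with distinct positions. Their $\ell_1$ distance is thus at most $m^2/L$. Apply the claim to their difference, and move the negative terms to the left:
$$\mathbb E_\xi\mu_\xi^{\otimes m}+\sum_i\alpha_iC_i=\bar\mu^{\otimes m}+\sum_i\alpha'_iC'_i .$$
Here $C_i,C'_i\in\mathcal C$, all coefficients are nonnegative, and $\alpha:=\sum_i\alpha_i\le Cm^2/L$.

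Divide by $1+\alpha$. Use the left side as the types and prior in Lemma 3, giving the types $C_i$ the pattern $g^0$. The identity gives condition 1, and the claim gives condition 2.

Under the types $\mu_\xi$, every position is truly negative with probability $p\le1/2$. Hence
$$\mathcal E_m\ge\mathcal L\ge\frac{p}{1+Cm^2/L}.$$
Letting $L\to\infty$ completes the proof. ∎
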